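# Flattening Bayesian Pyramids: When Independent Latent Traits Can Replace a Latent Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian Pyramid explains the dependence among binary latent traits by a latent class variable at its apex. We ask when this hierarchy can be traded for width, that is, when the law of the $p$ observed variables can be matched in total variation by one logistic layer of independent binary traits with unrestricted weights. For pyramids built from copies of a fixed module, the optimal error has the same limit at every width between a fixed power of $p$ and $e^{o(p)}$, and we characterize this limit. With two classes it is either zero or the probability of the smaller class. Tree-shaped pyramids with two classes can be flattened at linear width, whatever their depth. With three or more classes, a typical pyramid requires width exponential in the size of its top layer, and so does an ordinary three-class latent class model. The main tool is a structure theorem showing that the classes imitated by a layer of subexponential width must be location shifts of one random vector.

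## 1 Introduction

Dependence among many discrete measurements is usually explained either by a few latent classes or by many latent traits. The Bayesian Pyramids of Gu and Dunson (2023) combine these explanations. Layers of binary traits generate the data, and a class variable at the apex makes the traits dependent. In their analysis of splice junction sequences, Gu and Dunson compare a three-class pyramid with a single layer of independent binary traits, and the pyramid gives the better features.

Could the single layer reproduce the pyramid's distribution if it had more traits? Identifiability theory does not answer this. Its competitors have a known or bounded number of traits, or obey the same graphical restrictions as the true model (Gu and Dunson, 2023; Lee and Gu, 2025a,b). An unrestricted layer of $2^p$ traits approximates every distribution on $p$ binary variables. The issue is therefore how many independent traits it takes to replace the apex. If few suffice, no data set can rule out an explanation without hierarchy.

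We obtain three answers.

1. For replicated pyramids of any fixed depth, asymptotically nothing is gained between polynomial and exponential width. The limiting error $\Delta$ solves a variational problem on one module (Theorem 2).
2. With two classes, $\Delta$ is zero or the smaller class probability. Trees flatten at linear width, but two overlapping children per module can force the second alternative (Proposition 1 and Theorem 3).
3. With three classes, a replicated tree flattens if and only if some class never lies strictly between the other two. For any fixed number of classes above two, a pyramid drawn from the uniform prior needs exponential width with high probability (Theorem 4 and Corollary 2).

The same method separates pyramids with three latent layers from those with two (Theorem 5). The lower bounds place no restriction on the competitor's graph, weights or trait probabilities.

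Section 2 introduces the models and reviews related work. Section 3 gives the structure theorem and the limiting error. Section 4 studies the role of the number of classes, and Section 5 discusses limitations. All proofs are in the Supplement.

## 2 Bayesian Pyramids and Flat Latent Structure Models

### 2.1 The Flattening Error

We consider binary observations $y\in\{0,1\}^p$. A pyramid of depth $D$ has an apex $z\in[B]$ with probabilities $\tau_b>0$, and binary layers $\alpha^{(D-1)},\dots,\alpha^{(1)},\alpha^{(0)}=y$ of sizes $K_{D-1},\dots,K_1,K_0=p$. The variables in each layer are independent given the layer above. The top binary layer satisfies
$$\mathbb P(\alpha^{(D-1)}_k=1\mid z=b)=\eta_{k,b},$$
and each lower variable follows a logistic regression on its parents. A *pure child* is a variable with exactly one parent. The graphical identifiability condition of Gu and Dunson asks for three pure children per binary latent variable. The case $D=1$ is the latent class model.

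**Definition 1.** A *flat model of width* $m\ge1$ has independent traits $x_k\sim\mathrm{Bernoulli}(\pi_k)$, $k\in[m]$, and conditionally independent observations with
$$\operatorname{logit}\mathbb P(y_j=1\mid x)=w_{j0}+\sum_{k=1}^m w_{jk}x_k .$$
Let $\mathcal F_m$ be the set of resulting laws of $y$. The *flattening error* of a law $P$ is
$$\delta_m(P)=\inf_{Q\in\mathcal F_m}\|P-Q\|_{\rm TV}.$$

Discarding observed variables cannot increase $\delta_m$.

A *Bernoulli sum* is a random vector $S=w_0+\sum_k w_kx_k$ with finitely many independent bits $x_k$ and fixed vectors $w_k$. Indicators of vector inequalities are taken coordinatewise. If $S$ has $m$ terms, the law of $\mathbb 1\{S>0\}$ lies in the closure of $\mathcal F_m$: lower the intercepts slightly and multiply all coefficients by a large number.

### 2.2 Reformulating a Tree-Shaped Pyramid as a Flat Model

Call a pyramid a *tree* if each of its binary variables has one parent. Call its classes *peelable* if they can be numbered so that, for all $k$ and $b$, the probability $\eta_{k,b}$ is the largest or the smallest of $\eta_{k,b},\dots,\eta_{k,B}$. Two classes are always peelable.

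**Proposition 1.** *Let $P$ be the observed law of a tree with $B\ge2$ peelable classes and $n$ binary variables in total. Then $\delta_m(P)=0$ for $m\ge B(n+1)$.*

With three pure children per trait we have $n\le 3p/2$. Every such two-class tree therefore lies in the closure of $\mathcal F_{3p+2}$. At any sample size, a test of the hypothesis $\mathcal F_{3p+2}$ has power at most its level against this tree.

### 2.3 Connections to Earlier Models and Results

Flat models are sigmoid belief networks with one hidden layer (Neal, 1992). Much of the representation theory of belief networks concerns universality at exponential size (Sutskever and Hinton, 2008; Merkh and Montúfar, 2022; Smirnov, 2026). Arora et al. (2014) separate two layers from one when both networks use the same top variables. Martens et al. (2013) give lower bounds for restricted Boltzmann machines under a bound on the weights.

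The closest comparison of classes with traits is by Montúfar and Morton (2015). They show that a latent class model needs exponentially many classes to contain a restricted Boltzmann machine. In the reverse direction, they show that such a machine need not contain a latent class model of matching dimension. Theorem 4 gives an exponential reverse separation for independent traits, with only three classes and at constant error. In psychometrics, Haertel (1990) gives conditions under which two-class and normal ogive models agree. We know of no earlier counterpart of Theorem 2 or of the transition between two and three classes.

Our bounds are also sampling lower bounds in the sense of Lovett and Viola (2012), and the proofs borrow several ideas:

- Conditioning on widely connected inputs appears in Kane et al. (2024).
- Separating large from small weights is standard for halfspaces (Servedio, 2007).
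- Decomposing a law into few nearly independent components is the theme of Eldan (2018).
- Lemma 2 is in the spirit of the sparse covers of Daskalakis and Papadimitriou (2015).
- Lemma 3 adapts the pivotal voter argument of Barberà (1980). For related quantitative results, see Isaksson et al. (2012).
- Proposition 1 combines decision lists (Rivest, 1987) with the copy-or-reset description of a tree process (Evans et al., 2000).

## 3 Location Structure behind Flat Models

### 3.1 Flat Models of Subexponential Width

For a random vector $\zeta$ in $\mathbb R^d$ and $t\in\mathbb R^d$, let $\kappa_\zeta(t)$ be the law of $\mathbb 1\{t+\zeta>0\}$, viewed as a vector indexed by $\{0,1\}^d$. Its $j$th coordinate has mean $\psi_j(t_j)=\mathbb P(t_j+\zeta_j>0)$, which is nondecreasing in $t_j$. Using the same $\zeta$ for two shifts gives
$$\|\kappa_\zeta(t)-\kappa_\zeta(t')\|_{\rm TV}\le\sum_{j=1}^d|\psi_j(t_j)-\psi_j(t'_j)|. \tag{1}$$

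Let $p=Nd$, and divide $y$ into blocks $Y_1,\dots,Y_N\in\{0,1\}^d$.

**Theorem 1 (Location Structure).** *Let $R\ge2$, and let $(x,y)$ follow a flat model with $\log(m+1)\le N/(12R^{19})$. There are affine maps $\theta_i(x)\in\mathbb R^d$ and Bernoulli sums $\zeta_i$ in $\mathbb R^d$, $i\in[N]$, with the following property. For any product $\mu=\mu_1\otimes\dots\otimes\mu_N$ of laws on $\{0,1\}^d$, put*
$$L_\mu(x)=\frac1N\sum_{i=1}^N\|\kappa_{\zeta_i}(\theta_i(x))-\mu_i\|_2^2 .$$
*Then there is a set $\mathcal G_\mu\subseteq\{0,1\}^p$ such that*
$$\mu(\mathcal G_\mu)\ge1-e^{-N/(4R)},\qquad \mathbb E\big[L_\mu(x)\mathbb 1\{y\in\mathcal G_\mu\}\big]\le C_dR^{-1/2},$$
*where $C_d$ depends only on $d$.*

The essential point is that $\theta_i$ and $\zeta_i$ do not depend on $\mu$. Whenever the flat model produces output typical of some class, the block laws of that class are close to members of the same location families.

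**Corollary 1.** *Let $P=\sum_b\tau_b\mu^b$, where each $\mu^b$ is a product over the blocks, and write $L_b=L_{\mu^b}$. For every $\varepsilon>0$ there is $c=c(\varepsilon,d,B)>0$ with the following property. If $Q\in\mathcal F_m$ and $m+1\le e^{cN}$, one can choose $\theta_i,\zeta_i$ as in Theorem 1, a coupling of $x$ with $z\sim\tau$, and an event $M$, such that*
$$\mathbb P(M)=1-\|P-Q\|_{\rm TV},\qquad\mathbb E[L_z(x)\mathbb 1_M]\le\varepsilon .$$

### 3.2 The Flattening Error of Replicated Pyramids

Fix a pyramid with $d$ observed variables, and call the part below its apex a *module*. Placing $N$ copies of the module under one apex gives a *replicated pyramid*, with observed law
$$P_N=\sum_{b=1}^B\tau_b\,\mu_b^{\otimes N}.$$
Here $\mu_b$ is the observed law of one module in class $b$. After merging classes, we may assume that these laws are distinct. Define
$$\Delta_\varepsilon=1-\sup_{\theta,\zeta}\sum_{b=1}^B\min\Big\{\tau_b,\ \mathbb P\big(\|\kappa_\zeta(\theta)-\mu_b\|_{\rm TV}\le\varepsilon\big)\Big\},\qquad\Delta=\lim_{\varepsilon\downarrow0}\Delta_\varepsilon. \tag{2}$$
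The supremum is over Bernoulli sums $\theta,\zeta$ in $\mathbb R^d$, and the probability is over $\theta$. The limit exists because $\Delta_\varepsilon$ is nondecreasing as $\varepsilon$ decreases.

**Theorem 2 (Polynomial or Exponential Width).** *Fix the module and $\tau$.*

*(a) There is $C$ such that $\delta_m(P_N)\le\Delta+C/N$ whenever $m\ge CN^{45}$.*

*(b) For every $\varepsilon>0$ there is $c>0$ such that $\delta_m(P_N)\ge\Delta-\varepsilon$ whenever $m+1\le e^{cN}$.*

*Consequently $\delta_{m_N}(P_N)\to\Delta$ for every sequence with $N^{46}\le m_N\le e^{o(N)}$.*

**Remark 1.** The error is zero at width $2^{dN}$. Thus any fixed error above $\Delta$ is attainable at polynomial width, while any fixed error below $\Delta$ takes width $e^{\Theta(N)}$. We have not optimized the exponent 45.

## 4 The Role of the Number of Classes

### 4.1 Two Classes

**Theorem 3.** *For a replicated pyramid with $B=2$, the limit $\Delta$ equals $0$ or $\min(\tau_1,\tau_2)$. It equals $0$ if and only if $(\mu_1,\mu_2)$ is a limit of pairs $(\kappa_\zeta(t_1),\kappa_\zeta(t_2))$ with $\zeta$ a Bernoulli sum. In particular, $\Delta=\min(\tau_1,\tau_2)$ if the marginals on some $J\subseteq[d]$ satisfy*
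$$\|\mu_1^J-\mu_2^J\|_{\rm TV}>\sum_{j\in J}|\mu_1(y_j=1)-\mu_2(y_j=1)|. \tag{3}$$

In the second alternative, a flat model of subexponential width does asymptotically no better than ignoring the smaller class.

**Example 1.** The module has two traits $\alpha_1,\alpha_2$. Their success probabilities are $(1/2,1/2)$ in class 1 and $(3/4,1/4)$ in class 2. Each trait has three pure children. Two further children $y_7,y_8$ each have logit $(\alpha_1+\alpha_2-1)\log3$, and hence success probability
$$\tfrac12+\tfrac14(\alpha_1+\alpha_2-1).$$
Both have mean $1/2$ in both classes. Their covariance is $1/32$ in class 1 and $3/128$ in class 2. For $J=\{7,8\}$, the two sides of (3) are therefore $1/64$ and $0$.

This pyramid satisfies the graphical identifiability condition, and with equally likely classes it has $\Delta=1/2$. The conclusion survives small changes of the module parameters, because (3) is strict. Deleting $y_7$ and $y_8$ from every module leaves a tree, which flattens at linear width.

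### 4.2 Three or More Classes

With three classes an obstruction appears even without dependence inside the classes. The next result does not assume replication. Write $\tau_{\min}=\min_b\tau_b$.

**Theorem 4.** *Let $B\ge3$ and $\gamma>0$. Suppose that $N$ of the observed variables are independent given $z$, with success probabilities $\lambda_{i,b}$. Suppose that for all distinct $a,b,c\in[B]$ and every $e\in[B]$, at least $\gamma N$ indices $i$ satisfy*
$$\min\big\{(\lambda_{i,a}-\lambda_{i,b})(\lambda_{i,c}-\lambda_{i,e}),\ (\lambda_{i,a}-\lambda_{i,c})(\lambda_{i,b}-\lambda_{i,e})\big\}\le-\gamma . \tag{4}$$
*Then there is $c_0=c_0(\gamma,B,\tau_{\min})>0$ such that*
$$\delta_m(P)\ge\tau_{\min}^2/1000\qquad\text{whenever } m+1\le e^{c_0N}.$$

Condition (4) prevents any three classes from being completed to a $2\times2$ design with additive effects.

**Corollary 2.** *(a) Consider a replicated tree with three classes and nonzero weights, in which every trait has a child. If some class $b$ has $\eta_{k,b}$ strictly between the other two probabilities for no $k$, the flattening error is zero at linear width. Otherwise $\Delta\ge\tau_{\min}^2/1000$.*

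*(b) Fix $B\ge3$, $D\ge1$, $\tau$ and $h>0$. Suppose every binary latent variable has a pure child whose success probability changes by at least $h$ with its parent. Let $K=K_{D-1}$, and draw the $\eta_{k,b}$ independently and uniformly from $[0,1]$. For some $c>0$, with probability at least $1-B^4e^{-cK}$,*
$$\delta_m(P)\ge\tau_{\min}^2/1000\qquad\text{whenever } m+1\le e^{cK}.$$
*The remaining edges and parameters are arbitrary.*

The prior in (b) is the one Gu and Dunson place on $\eta$. With $D=1$, the corollary says that a typical mixture of three product distributions on $\{0,1\}^p$ needs $e^{\Theta(p)}$ independent traits. A mixture of two needs at most $2p+2$.

### 4.3 Three Latent Layers versus Two

A two-latent-layer pyramid with $B'$ classes and $m$ traits is a mixture of $B'$ members of $\mathcal F_m$. Even this larger family cannot absorb another layer cheaply.

Take $T$ copies of the replicated pyramid of Example 1, each with $N\ge2$ modules. Regard their binary class variables as a second latent layer. Place any apex above this layer, with all $\eta_{t,b}\in[1/3,2/3]$. Let $P_{N,T}$ be the law of the $p=8NT$ observations.

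**Theorem 5.** *For every $\varepsilon>0$ there is $c>0$ such that, if $m+1\le e^{cN}$, every mixture $Q$ of $B'$ members of $\mathcal F_m$ satisfies*
$$\|P_{N,T}-Q\|_{\rm TV}\ge1-\varepsilon-B'e^{-T/72}.$$

For $T=N$, a two-latent-layer pyramid with $e^{o(\sqrt p)}$ traits and classes is therefore at distance tending to one from $P_{N,T}$.

## 5 Discussion

Identifiability of a hierarchy and the need for a hierarchy are different properties. A two-class tree can satisfy the graphical identifiability condition at any depth and still be indistinguishable from about $3p$ independent traits. Overlapping children, or a third class, can make every such explanation exponentially large.

The results have three limitations. They are asymptotic, with constants too small to say anything numerical about the 60 loci of the splice junction data. They concern binary responses, and multinomial logits would need a substitute for the monotonicity behind (1). Finally, we have not evaluated (2) in closed form for three or more classes.

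---

# Supplement

## S.1 Technical Proofs

### S.1.1 Proof of Proposition 1

A decision list is a finite sequence of rules "if this bit equals 1, output this value", followed by a default rule. The first applicable rule decides. Give the $r$th rule weight $2^{-r}$ if it outputs 1 and $-2^{-r}$ otherwise. The first applicable rule outweighs all later ones, so the list computes $\mathbb 1\{S>0\}$ for a Bernoulli sum $S$. It suffices to write every variable as a decision list on a common set of independent bits.

By stick breaking, write $z=\min\{b:s_b=1\}$ for independent bits $s_1,\dots,s_B$ with $s_B=1$. Consider a top variable with probabilities $\eta_1,\dots,\eta_B$. If $\eta_1$ is the largest, begin with two rules:

1. If a fresh Bernoulli$(1-\eta_1)$ bit equals 1, output 0.
2. If $s_1=1$, output 1.

Continue recursively with the probabilities $\eta_b/\eta_1$, $b\ge2$, reading $0/0$ as $0$. These are still peelable. If $\eta_1$ is the smallest, exchange the roles of the outputs 0 and 1. This gives the correct conditional law with $B$ fresh bits.

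Now consider a lower variable with success probabilities $q_0\le q_1$ given parent values 0 and 1. Its list outputs 1 on a fresh Bernoulli$(q_0)$ bit, then outputs 0 on a fresh Bernoulli$((1-q_1)/(1-q_0))$ bit, and then follows the parent's list. If $q_0>q_1$, exchange them and negate the outputs of the parent's list. Independence of the fresh bits gives the correct joint law, and at most $B(n+1)$ bits are used. ∎

Applying stick breaking directly to the points of $\{0,1\}^d$ shows that every law on $\{0,1\}^d$ equals $\kappa_\zeta(0)$ for a Bernoulli sum with at most $2^d$ terms.

### S.1.2 Proof of Theorem 1

After deleting constant bits and complementing others, assume $0<\pi_k\le1/2$. Put $v_k=\pi_k(1-\pi_k)\ge\pi_k/2$. For vectors and matrices, $|\cdot|$ denotes the largest absolute entry.

We use the following inequality of Esseen (1968). For independent real variables $X_k$ with independent copies $X_k'$, and an absolute constant $C$,
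$$\sup_t\mathbb P\Big(\Big|\sum_kX_k-t\Big|\le1\Big)\le C\Big\{\sum_k\mathbb E\min\big(1,(X_k-X_k')^2\big)\Big\}^{-1/2}.$$
Call a scalar Bernoulli sum $S=w_0+\sum_kw_kx_k$ *diffuse* if $\sum_{k:w_k\ne0}v_k>R$, and *sparse* otherwise. A diffuse sum can be multiplied by a positive constant so that
$$\sum_kv_k\min(1,w_k^2)=R,\qquad\text{and then}\qquad\sup_t\mathbb P(|S-t|\le1)\le CR^{-1/2}. \tag{S.1}$$
A sparse sum satisfies $\sum_kv_k\min(1,w_k^2)\le R$ at every scale.

We also need a decoupling inequality that allows unbounded weights.

**Lemma 1.** *Let $U=U_0+\sum_ka_kx_k$ and $V=V_0+\sum_ka_k'x_k$, and let $U^*$ be a copy of $U$ independent of $V$. Let vectors $\bar a_k$ and numbers $s_k$ satisfy $|\bar a_k|\le s_k$, with $\bar a_k=a_k$ unless $s_k\ge1$. Assume the same of $\bar a_k',a_k',s_k'$. If $\Psi$ and its partial derivatives up to order three are continuous and bounded by 1, then*
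$$|\mathbb E\Psi(U,V)-\mathbb E\Psi(U^*,V)|\le C\Big|\sum_kv_k\bar a_k\bar a_k'^\top\Big|+C\sum_kv_ks_ks_k'(s_k+s_k'),$$
*where $C$ depends only on the dimensions of $U$ and $V$.*

*Proof.* Obtain $x^t$ from $x$ by keeping each bit independently with probability $t$ and resampling it otherwise. The probabilities of $(x_k^t,x_k)=(1,1),(1,0),(0,1),(0,0)$ have $t$-derivatives $v_k,-v_k,-v_k,v_k$. Hence
$$\frac{d}{dt}\mathbb E\Psi(U(x^t),V(x))=\sum_kv_k\mathbb E\,\square_k,$$
where $\square_k$ is the alternating sum of $\Psi$ over these four settings.

Let $H$ be the matrix of mixed second derivatives in $U$ and $V$ at $(U(x^t),V(x))$. We claim that
$$|\square_k-\bar a_k^\top H\bar a_k'|\le Cs_ks_k'(s_k+s_k').$$
If $s_k,s_k'<1$, this is Taylor's theorem, since $H$ is evaluated at one of the four settings. If $s_k\ge1$, then $|\square_k|\le C\min(1,|a_k'|)\le Cs_k'$ and $|\bar a_k^\top H\bar a_k'|\le Cs_ks_k'$, which suffices. The case $s_k'\ge1$ is symmetric. Since $H$ is bounded and does not depend on $k$, summing over $k$ and integrating over $t\in[0,1]$ proves the lemma. ∎

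We now prove the theorem. Constants $C$ depend only on $d$. The index $j$ refers to a coordinate and $i$ to a block, whose coordinate set is $J_i$.

**Step 1: smoothing.** Write $y_j=\mathbb 1\{\xi_j>0\}$, where $\xi_j=w_{j0}+\sum_kw_{jk}x_k+e_j$ and the $e_j$ are independent logistic variables. Multiply each $\xi_j$ by a positive constant so that, with $\hat w_{jk}=\min(1,|w_{jk}|)$,
$$\sum_kv_k\hat w_{jk}^2\le R,\qquad\mathbb P(|\xi_j|\le1)\le CR^{-1/2}.$$
In the diffuse case this follows from (S.1). In the sparse case any sufficiently large constant works, because $\xi_j$ has no atoms.

Let the $e_j'$ be independent averages of four uniform variables on $[-1,1]$, and put $y_j'=\mathbb 1\{\xi_j+e_j'>0\}$. The corresponding blocks satisfy
$$\mathbb P(Y_i'\ne Y_i)\le CR^{-1/2}. \tag{S.2}$$
Let $\Phi(t)$ be the law of $\mathbb 1\{t+e'>0\}$ for a block $e'$ of these variables. Its derivatives up to order three are continuous and bounded by $C$.

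**Step 2: splitting the linear predictors.** Define
$$\ell_k=\frac1p\sum_j\hat w_{jk}^2,\qquad A=\{k:\ell_k\ge R^{-16}\}.$$
Then $\sum_kv_k\ell_k\le R$, so $\sum_{k\in A}\pi_k\le2R^{17}$.

Give $\mathbb R^{A^c}$ the inner product $\langle a,a'\rangle=\sum_{k\notin A}v_ka_ka_k'$. Let $\bar w_j\in\mathbb R^{A^c}$ have the entries $w_{jk}$ clipped to $[-1,1]$, so that $\langle\bar w_j,\bar w_j\rangle\le R$. The operator $a\mapsto p^{-1}\sum_j\langle\bar w_j,a\rangle\bar w_j$ has orthonormal eigenvectors $\phi_s$ and eigenvalues $\nu_1\ge\nu_2\ge\dots\ge0$, with
$$\sum_s\nu_s\le R,\qquad\sum_s\nu_s\phi_{sk}^2=\ell_k\quad(k\notin A).$$
Let $r\le R^4$ be the number of eigenvalues that are at least $R^{-3}$, and put $u_j=\sum_{s\le r}\langle\bar w_j,\phi_s\rangle\phi_s$. Cauchy–Schwarz and orthogonality give
$$|u_{jk}|\le R^2\sqrt{\ell_k},\qquad\langle\bar w_j-u_j,u_{j'}\rangle=0, \tag{S.3}$$
$$\frac1{p^2}\sum_{j,j'}\langle\bar w_j-u_j,\bar w_{j'}-u_{j'}\rangle^2=\sum_{s>r}\nu_s^2\le R^{-2}. \tag{S.4}$$
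Define the block vectors
$$\theta_i=\Big(\sum_{k\in A}w_{jk}x_k+\sum_{k\notin A}u_{jk}(x_k-\pi_k)\Big)_{j\in J_i},\qquad\rho_i=(\xi_j)_{j\in J_i}-\theta_i .$$
The vector $\rho_i$ does not involve $x_A$. For now take $\zeta_i=\rho_i+(e_j')_{j\in J_i}$, so that $\kappa_i(t):=\kappa_{\zeta_i}(t)=\mathbb E\Phi(t+\rho_i)$. None of these objects depends on $\mu$.

Put $c_i=\kappa_i(\theta_i)-\mu_i$, regarded as a function from $\{0,1\}^d$ to $[-1,1]$. Then $L_\mu=T_1+T_2+T_3$, where
$$T_1=\frac1N\sum_i\{c_i(Y_i)-c_i\cdot\mu_i\},\qquad T_2=\frac1N\sum_i\{c_i(Y_i')-c_i(Y_i)\},$$
$$T_3=\frac1N\sum_i\{c_i\cdot\kappa_i(\theta_i)-c_i(Y_i')\}.$$
By (S.2), $\mathbb E|T_2|\le CR^{-1/2}$.

**Step 3: bounding $T_3$.** Let
$$F_i(t,\rho)=(\kappa_i(t)-\mu_i)\cdot(\kappa_i(t)-\Phi(t+\rho)).$$
Then $\mathbb EF_i(t,\rho_i)=0$ for every fixed $t$. Integrating out $e'$ gives
$$\mathbb ET_3^2\le\frac4N+\frac1{N^2}\sum_{i\ne i'}\mathbb E\big[F_i(\theta_i,\rho_i)F_{i'}(\theta_{i'},\rho_{i'})\big].$$
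Fix $i\ne i'$ and condition on $x_A$ and $e$. Apply Lemma 1 to this product, divided by a suitable $C$, with $U=\rho_i$ and $V=(\theta_i,\theta_{i'},\rho_{i'})$. Obtain $\bar a_k,\bar a_k'$ by replacing $w_{jk}$ with $\bar w_{jk}$. By (S.3), we may take $s_k=s_{ik}$ and $s_k'=s_{i'k}$, where
$$s_{ik}=\max_{j\in J_i}\hat w_{jk}+R^2\sqrt{\ell_k}.$$

The decoupled vector $U^*$ depends only on fresh bits and on $(e_j)_{j\in J_i}$. Unconditionally it is therefore independent of $V$ and distributed as $\rho_i$. So the decoupled expectation is zero.

By (S.3) and (S.4), the first error term in Lemma 1 averages over $(i,i')$ to at most $C/R$. Since $N^{-1}\sum_is_{ik}^2\le CR^4\ell_k$, the second averages to at most
$$C\sum_{k\notin A}v_k(R^4\ell_k)^{3/2}\le CR^6R^{-8}\sum_kv_k\ell_k\le C/R .$$
The hypothesis implies $N\ge R$, so $\mathbb E|T_3|\le CR^{-1/2}$.

**Step 4: bounding $T_1$.** For $s\le r$, let $g_s=\sum_{k\notin A}\phi_{sk}(x_k-\pi_k)$, so that $\mathbb Eg_s^2=1$. The coordinate of $\theta=(\theta_1,\dots,\theta_N)$ with index $j$ is
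$$\sum_{k\in A}w_{jk}x_k+\sum_{s\le r}\langle\bar w_j,\phi_s\rangle g_s .$$
It is $\sqrt R$-Lipschitz in $g$. By Markov's inequality, with probability at least $1-3/R$ the vector $x_A$ has at most $R^{18}$ ones and $\|g\|_2^2\le R^5$.

Take a $1/R$-net of this ball. On the event just described, $\theta$ is within $R^{-1/2}$, in every coordinate, of a member of a deterministic set $\mathcal N$ satisfying
$$\log\#\mathcal N\le R^{18}\log(m+1)+R^4\log(3R^{7/2})\le3R^{18}\log(m+1)\le\frac N{4R}.$$
View $T_1$ as a function of $(\theta,y)$, and set
$$\mathcal G_\mu=\{y:T_1(t,y)\le R^{-1/2}\text{ for all }t\in\mathcal N\}.$$
For fixed $t$, Hoeffding's inequality bounds the $\mu$-probability of a violation by $e^{-N/(2R)}$. A union bound gives $\mu(\mathcal G_\mu)\ge1-e^{-N/(4R)}$.

Since $|T_1|\le2$ and $T_1$ is $C$-Lipschitz in $\theta$ for the norm $|\cdot|$, we have $\mathbb E[T_1\mathbb 1\{y\in\mathcal G_\mu\}]\le CR^{-1/2}$. Together with the bounds on $T_2$ and $T_3$, this is the required inequality.

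**Step 5: making $\zeta_i$ a Bernoulli sum.** Each $\zeta_i$ is a Bernoulli sum plus the independent coordinates $e_j+e_j'$. A uniform variable is a limit of Bernoulli sums by binary expansion. The logistic law is infinitely divisible (Steutel and van Harn, 2004). It is thus a weak limit of finite linear combinations of independent Poisson variables, and hence of Bernoulli sums.

The distribution function of $e_j+e_j'$ is continuous, so it can be approximated uniformly within $1/R$ by that of a Bernoulli sum. Making these replacements changes every $\kappa_i(t)$ by at most $d/R$ in total variation, and changes $L_\mu$ by at most $C/R$. ∎

### S.1.3 Proof of Corollary 1

Take $c=1/(12R^{19})$. Couple a draw $(z,\tilde y)$ from the mixture with $(x,y)$ so that $M=\{y=\tilde y\}$ has probability $1-\|P-Q\|_{\rm TV}$. Given $z=b$, the vector $\tilde y$ lies in $\mathcal G_{\mu^b}$ except with probability $e^{-N/(4R)}\le1/R$. Since $L_b\le2$,
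$$\mathbb E[L_z(x)\mathbb 1_M]\le BC_dR^{-1/2}+2/R .$$
This is at most $\varepsilon$ for large $R$. ∎

### S.1.4 Proof of Theorem 2

A *box* is a product of intervals, possibly unbounded.

**Lemma 2.** *Let $S$ be a Bernoulli sum in $\mathbb R^d$, let $n$ boxes be given, and let $0<\varepsilon<1$. There is a Bernoulli sum $S'$ with at most $C\varepsilon^{-22}$ terms such that $|\mathbb P(S'\in I)-\mathbb P(S\in I)|\le C\varepsilon$ for each given box $I$. Here $C$ depends only on $d$ and $n$.*

*Proof.* Assume $0<\pi_k\le1/2$ and take $R=\varepsilon^{-2}$. Rescale the diffuse coordinates as in (S.1). Rescale each sparse coordinate so that distinct points of its support are at least 1 apart. Its nonzero weights then have modulus at least 1. Rescale the boxes accordingly.

For each box $I=\prod_jI_j$, choose functions $f^\pm=\prod_jf_j^\pm$ with $0\le f_j^\pm\le1$ and derivatives up to order three bounded by $C$, as follows.

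- In a diffuse coordinate, $f_j^-\le\mathbb 1_{I_j}\le f_j^+$, with equality at distance more than 1 from the endpoints.
- In a sparse coordinate, $f_j^\pm=\mathbb 1_{I_j}$ on the support of $S_j$.

By (S.1), $\mathbb Ef^+(S)-\mathbb Ef^-(S)\le C\varepsilon$. It suffices to preserve these $2n$ expectations within $C\varepsilon$ without enlarging the support of any sparse coordinate.

Call term $k$ *light* if $|w_k|<\varepsilon^4$. The sum of the light terms has a covariance matrix $\Gamma$ of trace at most $dR$, and their third absolute central moments total at most $C\varepsilon^4R$. Replace this sum by its mean plus
$$L^{-1/2}\sum_{l=1}^L\Gamma^{1/2}\sigma_l,\qquad L=\lceil\varepsilon^{-8}\rceil,$$
where the $\sigma_l$ are independent and uniform on $\{-1,1\}^d$. The new third moments total at most $CR^{3/2}L^{-1/2}\le C\varepsilon$. Comparing both sums with their common Gaussian counterpart by Lindeberg's method shows that each expectation changes by at most $C\varepsilon$. The replacement uses $dL$ bits and does not affect sparse coordinates.

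The other terms satisfy $\sum_k\pi_k\le2dR\varepsilon^{-8}=2d\varepsilon^{-10}$. Retain each independently with probability $q_k=\min(1,\pi_k\varepsilon^{-12})$, and give a retained bit success probability $\pi_k/q_k$. Averaged over the selection, the law of the sum is unchanged. The expected number of retained terms is at most $2d\varepsilon^{-22}$.

If $q_k<1$, the decision about term $k$ changes each conditional expectation by at most $\varepsilon^{12}$. By the Efron–Stein inequality, each conditional expectation has variance at most $\varepsilon^{24}\sum_kq_k\le2d\varepsilon^2$. The inequalities of Markov and Chebyshev now give one selection meeting all the requirements. Deleting terms does not enlarge any support. ∎

**Part (a).** We may assume that $N$ is large. Put $\varepsilon=N^{-2}$, and choose $\theta,\zeta$ for which the sum in (2) is at least $1-\Delta-\varepsilon$. Let $E_b$ be the set of support points $t$ of $\theta$ with $\|\kappa_\zeta(t)-\mu_b\|_{\rm TV}\le\varepsilon$, and ignore classes for which it is empty. Let $I_b=[t_b^-,t_b^+]$ be the smallest box containing $E_b$.

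Each endpoint $t_{bj}^\pm$ is the $j$th coordinate of a point of $E_b$, so
$$\mathbb P(-t_{bj}^+<\zeta_j\le-t_{bj}^-)\le2\varepsilon. \tag{S.5}$$
Outside these $d$ slabs, $\mathbb 1\{t+\zeta>0\}$ is the same for all $t\in I_b$. In particular, $\kappa_\zeta(t_b^-)$ is within $C\varepsilon$ of $\mu_b$.

Apply Lemma 2 to $\zeta$, using the slabs in (S.5) and the orthants that define the laws $\kappa_\zeta(t_b^-)$. The resulting $\zeta'$ satisfies
$$\|\kappa_{\zeta'}(t)-\mu_b\|_{\rm TV}\le C\varepsilon\qquad\text{for all }t\in I_b .$$
Because the $\mu_b$ are distinct, the boxes $I_b$ are disjoint for large $N$. Apply Lemma 2 to $\theta$ with these boxes to obtain $\theta'$.

Now put $Y_i=\mathbb 1\{\theta'+\zeta_i'>0\}$, where the $\zeta_i'$ are copies of $\zeta'$, independent of one another and of $\theta'$. This uses at most $C(N+1)N^{44}$ bits. A maximal coupling of $\theta'$ and $z$ gives
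$$\mathbb P(\theta'\in I_z)=\sum_b\min\{\tau_b,\mathbb P(\theta'\in I_b)\}\ge1-\Delta-C\varepsilon .$$
On this event, the conditional law of the $N$ blocks is within $CN\varepsilon$ of $\mu_z^{\otimes N}$. The total error is at most $\Delta+C/N$.

**Part (b).** Choose $\varepsilon'>0$ with $\Delta_{\varepsilon'}\ge\Delta-\varepsilon/2$. Apply Corollary 1 with a sufficiently small tolerance. Averaging over blocks and using Markov's inequality gives an index $i$ with
$$\mathbb P\big(\|\kappa_{\zeta_i}(\theta_i(x))-\mu_z\|_{\rm TV}\le\varepsilon'\big)\ge1-\|P_N-Q\|_{\rm TV}-\varepsilon/2 .$$
Both $\theta_i(x)$ and $\zeta_i$ are Bernoulli sums. Splitting the event according to $z$ shows that its probability is at most $1-\Delta_{\varepsilon'}$. Hence $\|P_N-Q\|_{\rm TV}\ge\Delta-\varepsilon$. ∎

### S.1.5 Proof of Theorem 3

Suppose $(\mu_1,\mu_2)$ is a limit of pairs of the stated form. For a pair within $\varepsilon$, take $\theta=t_1+(t_2-t_1)x$ with $x\sim\mathrm{Bernoulli}(\tau_2)$. This gives $\Delta_\varepsilon=0$ for every $\varepsilon>0$.

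Otherwise, for small $\varepsilon$, no choice of $\theta,\zeta$ makes both probabilities in (2) positive. The supremum is then at most $\max(\tau_1,\tau_2)$. It attains this value because each $\mu_b$ equals $\kappa_\zeta(0)$ for some $\zeta$, by Section S.1.1. So $\Delta=\min(\tau_1,\tau_2)$.

Finally, (1) holds for the marginals on $J$ and passes to limits. Thus (3) excludes the first case. ∎

### S.1.6 Proof of Theorem 4

**Lemma 3.** *Let $x$ consist of $m$ independent bits, and suppose $f(x)\in\{1,2,3\}$ takes each value with probability at least $q>0$. There is a split $x=(u,v)$ into initial and final bits such that, for an independent copy $(u',v')$,*
$$\mathbb P\big(f(u,v),\,f(u,v'),\,f(u',v)\text{ are distinct}\big)\ge q^2/144 .$$

*Proof.* Suppose instead that this probability is at most $\rho^2$ for every split, where $0<\rho<q/12$. For a given split put
$$p_a=\mathbb P(f=a\mid u),\quad p_a'=\mathbb P(f=a\mid v),\quad I_{ab}=\mathbb E[p_ap_b],\quad J_{ab}=\mathbb E[p_a'p_b'],$$
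where $a\ne b$. For distinct $a,b,c$, independence of $u$ and $v$ gives
$$I_{ab}J_{ac}=\mathbb E[p_ap_bp_a'p_c']\le\mathbb E\big[\mathbb 1_{f=a}\,p_bp_c'+\mathbb 1_{f=b}\,p_ap_c'+\mathbb 1_{f=c}\,p_bp_a'\big]\le\rho^2. \tag{S.6}$$
The last expectation is the probability that the triple in the lemma equals $(a,b,c)$, $(b,a,c)$ or $(c,b,a)$.

We claim that all three $I$'s are at most $\rho$, or all three $J$'s are. If not, (S.6) forces the large $I$ and the large $J$ to belong to one pair $\{a,b\}$, and the other four quantities to be at most $\rho$. The Efron–Stein inequality then gives
$$q/2\le\operatorname{Var}(\mathbb 1_{f=c})\le I_{ac}+I_{bc}+J_{ac}+J_{bc}\le4\rho,$$
a contradiction.

The $J$'s vanish when $u$ is empty, and the $I$'s vanish when $v$ is empty. So for some $k$, the $J$'s are at most $\rho$ for the split before bit $k$, and the $I$'s are at most $\rho$ for the split after it. Resampling the bits before $k$ changes $f$ with probability $2(J_{12}+J_{13}+J_{23})\le6\rho$. The same bound holds for the bits after $k$.

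Fixing suitable values of the resampled bits, we find a function of $x_k$ alone that differs from $f$ with probability at most $12\rho$. That function misses one of the three values, so $q\le12\rho$. This is a contradiction. ∎

To prove the theorem, keep only the $N$ specified observations. Let $Q$ be a flat model for them, at distance $\delta$ from their law. Apply Corollary 1 with $d=1$ and $\varepsilon=\gamma^3\tau_{\min}^2/12000$. Then
$$L_b(x)=\frac2N\sum_i\big(\psi_i(\theta_i(x))-\lambda_{i,b}\big)^2,$$
with $\psi_i$ nondecreasing and $\theta_i$ affine.

Say that $x$ has *type* $b$ if $L_b(x)<\gamma^3/8$. In that case fewer than $\gamma N/4$ indices violate
$$|\psi_i(\theta_i(x))-\lambda_{i,b}|<\gamma/2. \tag{S.7}$$
When a product in (4) is at most $-\gamma$, its factors have opposite signs and moduli at least $\gamma$. Taking $e=a$ shows that any two classes differ by at least $\gamma$ at $\gamma N$ or more indices. So each $x$ has at most one type. By Markov's inequality, $x$ fails to have type $z$ with probability at most
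$$\delta'=\delta+\tau_{\min}^2/1500 .$$

Next, the four points $(u,v),(u,v'),(u',v),(u',v')$ cannot have types $a,b,c,e$ with $a,b,c$ distinct. If they did, some index $i$ would satisfy (4) and also (S.7) at all four points. If the first product in (4) is at most $-\gamma$, monotonicity of $\psi_i$ gives opposite signs to
$$\theta_i(u,v)-\theta_i(u,v')\qquad\text{and}\qquad\theta_i(u',v)-\theta_i(u',v').$$
These differences are equal because $\theta_i$ is affine. The second product is handled by exchanging the roles of $u$ and $v$.

Set $f(x)=1$ on type 1, $f(x)=2$ on type 2, and $f(x)=3$ elsewhere. Each value has probability at least $\tau_{\min}-\delta'$. The event in Lemma 3 requires one of the four points to have no type, so it has probability at most $4\delta'$.

If $\delta'\le\tau_{\min}^2/600$, then $\delta'\le\tau_{\min}/1800$, and Lemma 3 gives
$$\delta'\ge(\tau_{\min}-\delta')^2/576>\tau_{\min}^2/600,$$
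a contradiction. Hence $\delta>\tau_{\min}^2(1/600-1/1500)=\tau_{\min}^2/1000$. ∎

### S.1.7 Proof of Corollary 2

From each variable $k$ of the top binary layer, follow a chain of pure children down to an observed variable. These observed variables are independent given $z$. Their success probabilities have the form $\lambda_{k,b}=r_k+s_k\eta_{k,b}$ with $s_k\ne0$. The products in (4) are therefore $s_k^2$ times the corresponding products for $\eta$.

If class $b$ lies strictly between $a$ and $c$ in some row, the first product in (4) is negative there for both $e=a$ and $e=b$. If $c$ lies strictly between $a$ and $b$, the second product is negative for $e=c$.

(a) If some class is never strictly in the middle, the classes are peelable and Proposition 1 applies. Otherwise each instance of (4) has a negative left side for some row of the module. Replication supplies a fixed positive fraction of such rows, so Theorems 4 and 2 give the bound on $\Delta$.

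(b) For each $(a,b,c,e)$, the rows $\eta_k\in(0,1)^B$ that make the left side of (4) negative form a nonempty open set. This was shown above when $e\in\{a,b,c\}$, and it is immediate otherwise. So there is $\gamma_0=\gamma_0(B)>0$ such that a uniform row makes it at most $-\gamma_0$ with probability at least $2\gamma_0$.

By Hoeffding's inequality, every quadruple has at least $\gamma_0K$ such rows, except with probability $B^4e^{-2\gamma_0^2K}$. The chains can be chosen with $|s_k|\ge h^{D-1}$. Theorem 4 then applies with $\gamma=\gamma_0h^{2(D-1)}$. ∎

### S.1.8 Proof of Theorem 5

Keep only the pair $(y_7,y_8)$ of each module, and let $\mu_1,\mu_2$ be its two class laws. For any $\zeta,t_1,t_2$, put $r_b=\|\kappa_\zeta(t_b)-\mu_b\|_{\rm TV}$. The two class laws have equal means, so (1) gives $1/64\le3(r_1+r_2)$. On four points, total variation is at most Euclidean distance. Hence
$$\|\kappa_\zeta(t_1)-\mu_1\|_2^2+\|\kappa_\zeta(t_2)-\mu_2\|_2^2\ge2\gamma_0,\qquad\gamma_0=384^{-2}. \tag{S.8}$$

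Let $Q_1,\dots,Q_{B'}$ be the components of $Q$. For each $l\in[B']$ and $t\in[T]$, apply Theorem 1 to the marginal of $Q_l$ on the $t$th group of $N$ pairs, with $\mu=\mu_1^{\otimes N}$ and $\mu=\mu_2^{\otimes N}$. By (S.8), $L_1(x)+L_2(x')\ge2\gamma_0$ for all $x,x'$. So there is a class $b=b(l,t)$ for which $L_b\ge\gamma_0$ everywhere.

Let $G_{l,t}$ be the event that group $t$ falls in the set $\mathcal G$ belonging to this class. Theorem 1 gives
$$Q_l(G_{l,t})\le C_2/(\gamma_0\sqrt R)\le\varepsilon/6$$
for large $R$. This choice fixes $c=1/(12R^{19})$.

Let $H_l$ be the event that at least $T/6$ of $G_{l,1},\dots,G_{l,T}$ occur. By Markov's inequality, $Q_l(H_l)\le\varepsilon$.

Under $P_{N,T}$, these $T$ events are independent given the apex. Each has conditional probability at least $\frac13(1-e^{-N/(4R)})\ge\frac14$. Hoeffding's inequality gives $P_{N,T}(H_l^c)\le e^{-T/72}$.

The event $H=\bigcap_lH_l$ therefore satisfies $Q(H)\le\varepsilon$ and $P_{N,T}(H)\ge1-B'e^{-T/72}$. ∎
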